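\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\bH}{{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bU}{{\boldsymbol U}}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\bzero}{{\boldsymbol 0}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fhat}{\hat{\bar F}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{median}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

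\title{Extrapolation beyond the sample maximum using transformation kernel tail density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Kernel estimators of the density above a high threshold are generally thought to fail once the threshold passes the largest observation, since only the tail of the kernel remains there. We ask how high the threshold can actually be for the logarithm transformation estimator of \citet{beranger2016}. For regularly varying tails we prove that the Gaussian kernel, with a large bandwidth depending only on the threshold and the sample size $n$, is $L_1$ consistent down to exceedance probability $n^{-4+\varepsilon}$. No non-random bandwidth improves on the exponent $4$. For univariate data this limit corresponds to the fourth power of the sample maximum. The result holds in every dimension, covers asymptotic dependence and asymptotic independence, and involves no estimate of a tail index. Lighter tailed kernels extrapolate further: the exact exponent is $p^p/(p-1)^{p-1}$ for the kernel proportional to $\exp(-|\bz|^p/p)$, and it is infinite for the Epanechnikov kernel. We also characterise the consistent bandwidths for the univariate Gaussian kernel, estimate the exceedance probability itself, and show that the univariate Epanechnikov estimator attains the optimal rate of tail index estimation simultaneously at all high thresholds.
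\end{abstract}

\section{Introduction}

Assessments of flood, heat or insurance risk often concern events larger than any on record. They require both the probability of such an event and the distribution of its size when it occurs.

Let $\bX=(X_1,\dots,X_d)^\top$ be a positive random vector with density $f_\bX$ and survival function $\bar F_\bX(\bu)=\PP(\bX>\bu)$. Inequalities, logarithms and exponentials of vectors are taken componentwise. The tail density above a threshold $\bu$ is $f_{\bX^{[\bu]}}(\bx)=f_\bX(\bx)/\bar F_\bX(\bu)$, $\bx>\bu$. We wish to estimate it from $n$ independent observations when $\bar F_\bX(\bu)$ is far smaller than $1/n$, so that there are no exceedances at all.

For univariate data the standard approach is to estimate a tail index at a moderate threshold and to extend the fitted power law \citep{hill1975,weissman1978}. The best possible rate for the index was found by \citet{hall1984}. For multivariate data the margins are first standardised, and a scaling relation is then used to move the extreme region back into the sample. Versions of this idea which allow for asymptotic independence are due to \citet{ledford1996}, \citet{wadsworth2013} and \citet{devalk2016}.

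Kernel methods for heavy tails usually smooth transformed data \citep{wand1991,charpentier2015}. Their theory is based on shrinking bandwidths, and it stops at the edge of the sample. For example, the kernel estimator of $\bar F_X(u)$ has a relative mean squared error of order $1/\{n\bar F_X(u)\}$ \citep{moriyama2024}. To go further, authors attach a fitted tail \citep{macdonald2011} or a Weissman type factor \citep{gardes2012}. \citet{sandbichler2026} estimate return levels from kernel estimates alone, and analyse the integrated error by a small bandwidth expansion. We know of no consistency result for an unmodified kernel estimator of a tail density when $n\bar F_\bX(\bu)\to0$.

\citet{beranger2016} proposed to estimate $f_{\bX^{[\bu]}}$ by smoothing the logarithms of the whole sample, transforming back, and renormalising above $\bu$. They intended the method for thresholds within or slightly beyond the data. Further out they expected it to fail unless the tail of the transformed kernel matches that of the data, and they suggested adapting the kernel accordingly.

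In this article we determine how far their estimator can go. We call the \emph{reach} of a kernel the supremum of the exponents $\rho$ for which a non-random bandwidth gives consistency, for all regularly varying tails, down to exceedance probability $n^{-\rho}$. Table~\ref{tab:reach} gives the answer. The Gaussian kernel has reach $4$, although the estimate it produces has lognormal tails. The Laplace kernel produces a power law tail, and it has reach only $1$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
Kernel & Dimension & Reach\\
\hline
Student $t_\nu$ & $d=1$ & $\nu/(\nu+1)$\\
Laplace, $\propto\exp(-|\bz|)$ & any & $1$\\
Gaussian & any & $4$\\
$\propto\exp(-|\bz|^p/p)$, $p>1$ & any & $p^p/(p-1)^{p-1}$\\
Epanechnikov, biweight, uniform & any & $\infty$\\
\hline
\end{tabular}
\caption{\small The exact reach of some spherically symmetric kernels.}
\label{tab:reach}
\end{table}

Two known phenomena lie behind these values. Multiplication by fixed, light tailed noise changes a regularly varying tail asymptotically by a constant factor \citep{breiman1965}, and the renormalisation removes such a factor. We let the noise grow with $n$. The estimator is then a sum of random exponentials, for which the law of large numbers holds only on one side of a phase transition \citep{benarous2005}. \citet{biroli2024} found a transition of this kind for kernel estimators at typical points in high dimensions. Here the dimension is fixed, and it is the threshold that diverges.

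Section~\ref{sec:main} defines the reach and contains our results on kernels, bandwidths, tail probabilities and rates. Their proofs are collected in the Appendix. Section~\ref{sec:examples} works through univariate and multivariate examples, and Section~\ref{sec:discussion} discusses the limitations.

\section{Tail densities beyond the sample maximum}
\label{sec:main}

\subsection{The estimator and its reach}

Let $\bY_i=\log\bX_i$, $i=1,\dots,n$, be the transformed sample. For a kernel density $K$ and a symmetric positive definite bandwidth matrix $\bH$, put $K_\bH(\by)=|\bH|^{-1/2}K(\bH^{-1/2}\by)$ and
$$
\hat f_\bY(\by;\bH)=n^{-1}\sum_{i=1}^nK_\bH(\by-\bY_i),\qquad
\hat f_\bX(\bx;\bH)=\frac{\hat f_\bY(\log\bx;\bH)}{x_1\cdots x_d}.
$$
The tail density estimator of \citet{beranger2016} is
$$
\hat f_{\bX^{[\bu]}}(\bx;\bH)=\frac{\hat f_\bX(\bx;\bH)}{\Fhat_\bX(\bu;\bH)},\qquad
\Fhat_\bX(\bu;\bH)=\int_{(\bu,\infty)}\hat f_\bX(\bx;\bH)\,\mathrm d\bx .
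$$
We measure its error by
$$
D_n(\bu;\bH)=\int_{(\bu,\infty)}\big|\hat f_{\bX^{[\bu]}}(\bx;\bH)-f_{\bX^{[\bu]}}(\bx)\big|\,\mathrm d\bx,
$$
with $D_n=2$ if $\Fhat_\bX(\bu;\bH)=0$. This error is the same on the original and the logarithmic scales. The estimator is \emph{consistent} if $D_n(\bu_n;\bH_n)\to0$ in probability.

As in \citet{wadsworth2013}, the thresholds move along a ray on the logarithmic scale. We fix a unit vector $\bw>\bzero$ and take
$$
\bu_n=\exp(r_n\bw),\qquad r_n\to\infty .
$$
Our basic condition, (A1) in the Appendix, is that the law of $\bY-t\bw$ given $\bY>t\bw$ converges in total variation as $t\to\infty$. No form is assumed for the limit. The condition implies that $S(t)=\PP(\bY>t\bw)$ satisfies $S(t+s)/S(t)\to e^{-\kappa s}$ for some $\kappa>0$. When $d=1$ we have $r_n=\log u_n$, the number $\kappa$ is the tail index, and (A1) holds whenever $f_X$ is regularly varying with index $-\kappa-1$.

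The \emph{depth} of the threshold is the number $\theta_n$ defined by
$$
\bar F_\bX(\bu_n)=n^{-\theta_n}.
$$
It satisfies $\theta_n\sim\kappa r_n/\log n$, so it is unknown to the analyst. The sample ends at depth $1$. For $d=1$, a threshold with limiting depth $\theta$ equals $(\max_iX_i)^{\theta+o_p(1)}$.

The \emph{reach} of $K$ is the supremum of those $\rho$ with the following property: for every sequence $r_n\to\infty$ there is a non-random sequence $\bH_n$ for which the estimator is consistent under every distribution satisfying (A1) and $\limsup\theta_n<\rho$.

\subsection{Kernel performance}

Let $K_p(\bz)\propto\exp(-|\bz|^p/p)$, so that $K_2$ is the Gaussian kernel.

\begin{theorem}
\label{thm:reach}
Let $d\ge1$, $1<p<\infty$, $K=K_p$ and $\rho_p=p^p/(p-1)^{p-1}$.
\begin{enumerate}[label=(\roman*)]
\item For $0<\rho<\rho_p$, the estimator with bandwidth
\begin{equation}
\label{eq:H}
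\bH_{n,\rho}=\frac{(\log\bu_n)(\log\bu_n)^\top}{(\rho\log n)^{2/p}}+\frac{\bI_d}{(\log n)^2}
\end{equation}
is consistent under every distribution satisfying (A1) and $\limsup\theta_n<\rho$.
\item Let $r_n/\log n$ have a positive finite limit, and let $\theta>\rho_p$. There are two distributions satisfying (A1), with limiting depths $p$ and $\theta$, such that no non-random sequence of bandwidth matrices gives consistency under both.
\end{enumerate}
Hence $K_p$ has reach $\rho_p$. In particular the Gaussian kernel has reach $4$.
\end{theorem}

The following calculation explains the value $4$. Take $d=1$, a Gaussian kernel with standard deviation $h$, and a density proportional to $e^{-\kappa y}$ in the tail. Then
$$
e^{-\kappa y}K_h(r-y)=e^{-\kappa r}\,e^{\kappa^2h^2/2}\,K_h(r-\kappa h^2-y).
$$
Smoothing therefore multiplies the tail by $e^{\kappa^2h^2/2}$, which cancels on renormalising. Moreover, the estimate at $r$ is built from observations near $r-\kappa h^2$, and not near $r$. When $h^2=r^2/(\rho\log n)$, these observations lie at depth $\theta(1-\theta/\rho)$. They are in the tail if $\theta<\rho$. They are present in the sample if their depth is below $1$, and this holds for all $\theta$ exactly when $\rho<4$.

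The remaining entries of Table~\ref{tab:reach} are given by the next result.

\begin{theorem}
\label{thm:other}
\begin{enumerate}[label=(\roman*)]
\item A bounded kernel whose support is the closed unit ball has infinite reach.
\item The Laplace kernel $K_1$ has reach $1$.
\item For $d=1$, the Student $t_\nu$ kernel has reach $\nu/(\nu+1)$.
\end{enumerate}
\end{theorem}

The choice of kernel is known to matter little in the body of a distribution. Beyond the data it determines the exponent of the smallest exceedance probability that can be handled.

\subsection{Consistent bandwidths}

For the univariate Gaussian kernel we can describe all the consistent choices. By passing to subsequences, it is enough to treat bounded and diverging bandwidths.

\begin{theorem}
\label{thm:iff}
Let $d=1$, $K=K_2$ and $\bH_n=h_n^2$ be non-random, and suppose that (A1) holds.
\begin{enumerate}[label=(\roman*)]
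\item If $h_n$ is bounded, the estimator is consistent if and only if $nh_n\bar F_X(u_n)\to\infty$.
\item If $h_n\to\infty$, let $L_n$ solve $S(L_n)=1/n$ and put
$$
\lambda_n=\med\Big\{\frac{r_n-L_n}{h_n^2},\ \kappa,\ \frac{r_n}{h_n^2}\Big\}.
$$
The estimator is consistent if and only if $\lambda_n\to\kappa$. Whenever $\lambda_n\to\lambda\in(0,\infty)$, its $L_1$ distance from the Pareto density $\lambda u_n^\lambda x^{-\lambda-1}$, $x>u_n$, tends to zero in probability.
\end{enumerate}
\end{theorem}

Part (i) is a tail version of the classical conditions $h_n\to0$, $nh_n\to\infty$ \citep{devroye1983}, in which the first condition has disappeared. It shows that the bandwidths of order $n^{-1/5}$ used by \citet{beranger2016} stop working at depth $4/5$. Thus their caution about extrapolation is justified for those bandwidths. Part (ii) shows that a large bandwidth can fail by returning a Pareto density with the wrong index.

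When $d\ge2$ and the threshold is beyond the data, the matrix \eqref{eq:H} smooths heavily along the ray and lightly across it. Its off-diagonal entries are essential.

\begin{theorem}
\label{thm:diag}
Let $d\ge2$ and let $K(\bz)$ be a non-increasing function of $|\bz|$. There is a distribution satisfying (A1) under which the estimator is inconsistent whenever $\liminf\theta_n>1$ and $\bH_n$ is diagonal, even if $\bH_n$ depends on the data.
\end{theorem}

\subsection{Tail probability estimation}

In Theorem~\ref{thm:reach} the ratio is consistent even when its denominator is not. For the Gaussian kernel the denominator is too large by a factor $n^{\theta_n^2/(2\rho)+o(1)}$. The geometric extrapolation of \citet{terrell1980}, devised to cancel the leading bias term for small bandwidths, removes the whole of this factor. We use condition (A2), which states that $S(t)\sim C_0e^{-\kappa t}$.

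\begin{theorem}
\label{thm:prob}
Let $K=K_2$ and suppose that (A1) and (A2) hold. If $\limsup\theta_n<\rho<4$, then
$$
\Fhat_\bX(\bu_n;\bH_{n,\rho})=\bar F_\bX(\bu_n)\exp\Big(\frac{\kappa^2r_n^2}{2\rho\log n}\Big)\{1+o_p(1)\}.
$$
Consequently, if $\limsup\theta_n<\rho<\rho'<4$, then
$$
\left\{\frac{\Fhat_\bX(\bu_n;\bH_{n,\rho'})^{\rho'}}{\Fhat_\bX(\bu_n;\bH_{n,\rho})^{\rho}}\right\}^{1/(\rho'-\rho)}=\bar F_\bX(\bu_n)\{1+o_p(1)\}.
$$
\end{theorem}

Two Gaussian kernel estimates therefore recover joint tail probabilities as small as $n^{-4+\varepsilon}$ with vanishing relative error.

\subsection{Convergence rates via compact kernels}

With a compactly supported kernel, the $L_1$ error need not grow with the distance of extrapolation. Condition (A3) is the usual second order condition $f_X(x)=C_0\kappa x^{-\kappa-1}\{1+O(x^{-\beta})\}$.

\begin{theorem}
\label{thm:rate}
Let $d=1$ and $K(z)=\tfrac34(1-z^2)_+$, and suppose that (A3) holds. For a non-random sequence $x_n\to\infty$, use the bandwidth $h(u)=\log(u/x_n)$ at the threshold $u$. Then
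$$
\E\sup_{u\ge ex_n}D_n\{u;h(u)^2\}=O\big(x_n^{-\beta}+n^{-1/2}x_n^{\kappa/2}\big).
$$
For $x_n=n^{1/(2\beta+\kappa)}$ this is $O(n^{-\beta/(2\beta+\kappa)})$.
\end{theorem}

This is the rate which \citet{hall1984} proved to be the best possible for estimating $\kappa$ itself. As with the threshold in Hill's estimator, the best $x_n$ depends on $\kappa$ and $\beta$. For the uniform kernel on $[-1,1]$ the connection is exact. With the same $h(u)$, and $x_n<\max_iX_i<u$, direct integration gives
$$
u\,\hat f_{X^{[u]}}(u+)=\frac{\#\{i:X_i>x_n\}}{\sum_{i:X_i>x_n}\log(X_i/x_n)},
$$
which is the estimator of $\kappa$ due to \citet{hill1975}.

\section{Worked examples}
\label{sec:examples}

\subsection{Univariate tails}

Fr\'echet and Burr distributions, and generalised Pareto distributions with positive shape, satisfy (A1)--(A3). Take the Gaussian kernel with bandwidth \eqref{eq:H}, now for any $\rho>0$, and let $\theta_n\to\theta\in(0,\infty)$. Since $L_n\sim\kappa^{-1}\log n$, Theorem~\ref{thm:iff} shows that the estimate is asymptotically Pareto with an index $\lambda$ given by
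$$
\lambda/\kappa=\med\{\rho(\theta-1)/\theta^2,\ 1,\ \rho/\theta\}.
$$
Table~\ref{tab:index} lists some values. In one dimension the critical choice $\rho=4$ is consistent for all $0<\theta\le4$. Any larger $\rho$ gains some greater depths, but loses an interval around $\theta=2$.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
Depth $\theta$ & 1&2&3&4&5&6\\
\hline
$\rho=2$ & \bf 1&\bf 1&2/3&1/2&2/5&1/3\\
$\rho=4$ & \bf 1&\bf 1&\bf 1&\bf 1&4/5&2/3\\
$\rho=6$ & \bf 1&3/2&4/3&9/8&\bf 1&\bf 1\\
\hline
\end{tabular}
\caption{\small Exact limiting ratio of the Pareto index of the Gaussian kernel estimate to the true index. The estimator is consistent at the bold entries.}
\label{tab:index}
\end{table}

One may prefer a single bandwidth for all thresholds, say $h_n^2=\sigma\log n$ with $\sigma>0$. Theorem~\ref{thm:iff} then gives consistency exactly when $\kappa^2\sigma\le\theta\le\kappa^2\sigma+1$. The usable depths form an interval of the same length as that covered by the sample, displaced outwards by $\kappa^2\sigma$.

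\subsection{Multivariate tails}

By Scheff\'e's lemma, (A1) holds when $f_\bY(t\bw+\bv)/S(t)$ converges pointwise to a probability density on $\bv>\bzero$. We give three examples.

If the $X_j$ are independent Pareto variables with indices $\alpha_j$, the limit is a product of exponential densities with rates $\alpha_j$, on every ray.

For the bivariate inverted logistic model, $\PP(\bY>\by)=\exp\{-V(\by)\}$ with $V(\by)=(y_1^\gamma+y_2^\gamma)^{1/\gamma}$ and $\gamma>1$. This model is asymptotically independent. The limit again exists on every ray, and is a product of exponential densities whose rates are the partial derivatives of $V$ at $\bw$.

The distribution with $\bar F_\bX(\bx)=(1+x_1+\dots+x_d)^{-\alpha}$ is asymptotically dependent. On the diagonal ray the limit is proportional to $\exp(\sum_jv_j)(\sum_je^{v_j})^{-\alpha-d}$.

The same formula \eqref{eq:H} applies in all three cases. The margins are not standardised, and no decision about the type of extremal dependence is made.

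\section{Discussion}
\label{sec:discussion}

Renormalising a logarithm transformation kernel estimate above a threshold cancels most of its smoothing bias. Very large bandwidths can then be used, and they carry the shape of the observed tail to thresholds far beyond the sample. Theorems~\ref{thm:reach} and~\ref{thm:other} give the exact extent of this effect.

The reach measures what smoothing achieves with no knowledge of the tail index. It is not a limit on all procedures. Indeed Theorem~\ref{thm:iff} shows that the oracle choice $h_n^2=r_n/\kappa$ is consistent at every depth.

Our results are asymptotic, and we have not run simulations. For the Gaussian kernel the large parameter is $\log n$, so convergence should be expected to be slow. Theorem~\ref{thm:rate} suggests that compact kernels are the better choice in practice. We have not obtained multivariate rates, or the reach of the Student kernel for $d\ge2$.

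Finally, condition (A1) excludes light tails such as that of the Gumbel distribution. For asymptotically dependent data it typically holds only on the ray along which the marginal exceedance probabilities are comparable. Finding that ray requires the ratios of the marginal tail indices, and the effect of estimating them remains to be studied.

\section*{Appendix -- Proofs}

The conditions used above are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item $S(t)=\PP(\bY>t\bw)$ is positive for all $t$, and the densities $q_t(\bv)=f_\bY(t\bw+\bv)/S(t)$, $\bv>\bzero$, converge in $L_1$ to a density $q$ as $t\to\infty$.
\item $S(t)\sim C_0e^{-\kappa t}$ as $t\to\infty$, for some $C_0>0$.
\item $d=1$ and $f_X(x)=C_0\kappa x^{-\kappa-1}\{1+O(x^{-\beta})\}$ as $x\to\infty$, for some $C_0,\kappa,\beta>0$.
\end{enumerate}
We usually omit the subscript $n$, and we write $\ell=\log n$ and $\|\cdot\|$ for the $L_1$ norm on $(\bzero,\infty)$. The symbol $|\cdot|$ denotes the length of a vector, the determinant of a matrix or the Lebesgue measure of a set. The vector $\bZ$ has density $K$ and is independent of $\bY$. For $d=1$, $S_n(t)$ is the proportion of the $Y_i$ exceeding $t$.

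Under (A1), $S(t+s)/S(t)\to\int_{\bv>s\bw}q$ for $s\ge0$. The limit is continuous and multiplicative in $s$, equals $1$ at $0$ and vanishes at infinity. It is therefore $e^{-\kappa s}$ with $0<\kappa<\infty$. In particular $q(v)=\kappa e^{-\kappa v}$ when $d=1$. Iterating over unit steps and using monotonicity gives Potter's bounds: for each $\eta>0$ there is a constant $C_\eta$ such that
\begin{equation}
\label{eq:potter}
C_\eta^{-1}e^{-(\kappa+\eta)s}\le S(t+s)/S(t)\le C_\eta e^{-(\kappa-\eta)s},\qquad s,t\ge0 .
\end{equation}
After enlarging $C_\eta$, the lower bound also holds for $t<0$, since the ratio is then at least $S(s)$.

Put $\hat g(\bv)=\hat f_\bY(r\bw+\bv;\bH)$ and $\hat q=\hat g/\|\hat g\|$. Then $\Fhat_\bX(\bu;\bH)=\|\hat g\|$ and $D_n=\|\hat q-q_r\|$. By the triangle inequality, for every $c>0$,
\begin{equation}
\label{eq:norm}
D_n\le2\|\hat g/c-q\|+\|q_r-q\|.
\end{equation}

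The proof of Theorem~\ref{thm:reach} rests on two lemmas. The first gives a criterion for consistency. It discards part of the kernel before taking second moments, because the full variance can be dominated by observations which almost never occur.

\begin{lemma}
\label{lem:suff}
Suppose that (A1) holds, and let $\bH=h^2\bw\bw^\top+b^2\bI_d$ be positive definite, with $h,b\ge0$. Put $\tau(\bz)=r-h\bw^\top\bz$. Suppose that there are Borel sets $\G=\G_n\subset\mathbb R^d$ such that $c=\E[S\{\tau(\bZ)\};\bZ\in\G]$ is positive and
\begin{enumerate}[label=(\alph*)]
\item $\inf_{\bz\in\G}\tau(\bz)\to\infty$ and $\sup_{\bz\in\G}b|\bz|\to0$;
\item $\PP(\bY+\bH^{1/2}\bZ>r\bw,\ \bZ\notin\G)=o(c)$;
\item $\sup_{\bz\in\G}K(\bz)=o(nc|\bH|^{1/2})$.
\end{enumerate}
Then $\E\|\hat g/c-q\|\to0$. Hence the estimator is consistent, and $\Fhat_\bX(\bu;\bH)/c\to1$ in probability.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
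Extend $q$ by zero to $\mathbb R^d$. For $\be\le\bw$ and $\bv>\bzero$ we have $f_\bY(t\bw+\bv-\be)=S(t-1)q_{t-1}(\bv+\bw-\be)$. Comparing this with the case $\be=\bzero$ gives
\begin{equation}
\label{eq:shift}
\Big\|\frac{f_\bY(t\bw+\cdot-\be)}{S(t)}-q\Big\|\le\|q_t-q\|+\frac{S(t-1)}{S(t)}\Big\{2\|q_{t-1}-q\|+\int_{\mathbb R^d}|q(\bv-\be)-q(\bv)|\,\mathrm d\bv\Big\}.
\end{equation}
The right side tends to zero as $t\to\infty$ and $\be\to\bzero$.

Write $\hat g=\hat g_1+\hat g_2$, where $\hat g_1$ uses $K1_\G$ in place of $K$. The probability in (b) equals $\E\|\hat g_2\|$, so $\hat g_2/c$ is negligible.

The eigenvalues of the symmetric matrix $\bH^{1/2}-h\bw\bw^\top$ lie in $[0,b]$. Hence $\bH^{1/2}\bz=h(\bw^\top\bz)\bw+\be(\bz)$ with $|\be(\bz)|\le b|\bz|$, and
$$
\E\hat g_1(\bv)=\E\big[f_\bY\{\tau(\bZ)\bw+\bv-\be(\bZ)\};\bZ\in\G\big].
$$
By (a) and \eqref{eq:shift}, the function $m=\E\hat g_1/c$ satisfies $\|m-q\|\to0$.

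Finally, $\hat g_1(\bv)$ is an average of $n$ independent terms with values in $[0,|\bH|^{-1/2}\sup_\G K]$. So (c) gives $\Var\{\hat g_1(\bv)/c\}\le\varepsilon_nm(\bv)$, where $\varepsilon_n\to0$. For a bounded set $B\subset(\bzero,\infty)$, the Cauchy--Schwarz inequality yields
$$
\E\|\hat g_1/c-m\|\le(\varepsilon_n|B|\,\|m\|)^{1/2}+2\int_{(\bzero,\infty)\setminus B}m .
$$
Let $n\to\infty$, and then let $B$ increase to $(\bzero,\infty)$. Consistency follows from \eqref{eq:norm}.
\end{proof}

For the negative results, let $P_\kappa$ be the law of $\bY=T\bw+\bU$. Here $T$ is exponential with rate $\kappa$, and $\bU$ is independent of $T$ and uniform on the box $(\bzero,\bw)$. For $\by>\bw$ the density is $\int_{\mathbb R}\kappa e^{-\kappa s}f_\bU(\by-s\bw)\,\mathrm ds$, because the integrand vanishes for $s\le0$. Thus $f_\bY(\by+t\bw)=e^{-\kappa t}f_\bY(\by)$ for $\by>\bw$ and $t\ge0$. It follows that $P_\kappa$ satisfies (A1), with $q_t=q$ for all $t\ge1$.

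\begin{lemma}
\label{lem:nec}
Let $K=K_p$ with $p\ge1$, and let $r/\ell$ have a positive finite limit. Suppose that one non-random sequence of bandwidth matrices gives consistency under both $P_{\kappa'}$ and $P_{\kappa''}$, whose limiting depths are $\theta'>1$ and $\theta''$. Then
$$
\theta''\le\theta'(1-1/\theta')^{1-p}.
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Let $G(s)=\PP(\bH^{1/2}\bZ>s\bw)=\int_{\bv>\bzero}K_\bH(s\bw+\bv)\,\mathrm d\bv$. Marginals of log-concave functions are log-concave \citep{prekopa1973}. So the right derivative $\mu$ of $-\log G$ is non-negative and non-decreasing on $\mathbb R$.

We first show that $\mu$ cannot increase too quickly, whatever the matrix $\bH$. With $\psi(\bx)=|\bH^{-1/2}\bx|^p/p$ and $s>0$, a change of scale gives
$$
G(s)=K_\bH(\bzero)\,s^d\int_{\bx>\bw}\exp\{-s^p\psi(\bx)\}\,\mathrm d\bx .
$$
By H\"older's inequality the integral is a log-convex function of $s^p$. On differentiating, we find that $s^{1-p}\{\mu(s)+d/s\}$ is non-increasing. Therefore
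\begin{equation}
\label{eq:growth}
\mu(s')\le(s'/s)^{p-1}\{\mu(s)+d/s\},\qquad0<s\le s'.
\end{equation}

Now sample from $P_\kappa$, and let $A_i(t)=\int_{\by>t\bw}K_\bH(\by-\bY_i)\,\mathrm d\by$. Since $\bzero<\bU_i<\bw$, we have $G(t-T_i)\le A_i(t)\le G(t-T_i-1)$. For fixed $v>1$, bounding each ratio $A_i(r+v)/A_i(r)$ gives
$$
\exp\{-(v+1)\mu(r+v)\}\le\frac{\sum_iA_i(r+v)}{\sum_iA_i(r)}\le\exp\{-(v-1)\mu(r-\max_iT_i)\}.
$$
The middle term is the mass which $\hat q$ gives to $(v\bw,\infty)$. Under consistency it converges in probability to $e^{-\kappa v}$.

Taking $\kappa=\kappa''$ in the left inequality gives $\liminf\mu(r+v)\ge\kappa''v/(v+1)$. Next let $0<\varepsilon<\theta'-1$ and $s=r-(1+\varepsilon)\ell/\kappa'$. Under $P_{\kappa'}$ we have $r-\max_iT_i\ge s$ with probability tending to one. As $\mu$ is non-random, the right inequality gives $\limsup\mu(s)\le\kappa'v/(v-1)$. Since $s/r\to1-(1+\varepsilon)/\theta'>0$, inequality \eqref{eq:growth} with $s'=r+v$ implies
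$$
\frac{\kappa''v}{v+1}\le\Big(1-\frac{1+\varepsilon}{\theta'}\Big)^{1-p}\frac{\kappa'v}{v-1}.
$$
Let $v\to\infty$ and $\varepsilon\to0$, and note that $\kappa''/\kappa'=\theta''/\theta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
(i) By passing to subsequences we may assume that $\theta_n\to\theta\in[0,\rho)$. We apply Lemma~\ref{lem:suff} with $h=r(\rho\ell)^{-1/p}$ and $b=1/\ell$.

Put $\bW=(\rho\ell)^{-1/p}\bZ$, so that $\tau(\bZ)=r(1-\bw^\top\bW)$. The density of $\bW$ at $\bx$ is $n^{-\rho|\bx|^p/p+o(1)}$, uniformly in $\bx$. By \eqref{eq:potter}, $S\{rs+O(1)\}=n^{-\theta s_++o(1)}$ uniformly for bounded $s$. The relevant exponent is therefore
$$
J(\bx)=\theta(1-\bw^\top\bx)_++\rho|\bx|^p/p .
$$
This function is strictly convex. Its minimum $J^*=\theta(1-a)+\rho a^p/p$ is attained at $a\bw$, where $a=(\theta/\rho)^{1/(p-1)}\in[0,1)$. The hypothesis on $\rho$ enters through
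\begin{equation}
\label{eq:key}
\theta(1-a)=\rho a^{p-1}(1-a)\le\rho/\rho_p<1 .
\end{equation}

Let $\G$ be the set of $\bZ$ for which $|\bW-a\bw|\le\delta$, where $0<\delta<1-a$. On this set $\tau\ge r(1-a-\delta)$ and $b|\bZ|=O(\ell^{1/p-1})$, which gives (a). Laplace's method on the ball gives $c=n^{-J^*+o(1)}$.

For (b), choose $M>1$ so large that $\PP(|\bW|>M)=O(n^{-J^*-1})$. When $|\bW|\le M$ and $n$ is large, $\be(\bZ)\le\bw$. The conditional probability of $\bY+\bH^{1/2}\bZ>r\bw$ given $\bZ$ is then at most $S\{\tau(\bZ)-1\}$. The minimum of $J$ over the compact set $\{|\bx|\le M,\ |\bx-a\bw|\ge\delta\}$ is strictly larger than $J^*$, and (b) follows.

For (c), we have $|\bH|^{1/2}\ge\ell^{-d}$ and $\sup_\G K=O(n^{-\rho(a-\delta)_+^p/p})$. Hence
$$
\frac{\sup_\G K}{nc|\bH|^{1/2}}\le n^{\theta(1-a)-1+\rho\{a^p-(a-\delta)_+^p\}/p+o(1)} .
$$
By \eqref{eq:key} this tends to zero if $\delta$ is small enough.

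(ii) Choose $\kappa'$ and $\kappa''$ so that $\theta'=p$ and $\theta''=\theta$. By Lemma~\ref{lem:nec}, consistency under both laws would imply $\theta\le p(1-1/p)^{1-p}=\rho_p$. Since $p<\rho_p$, the reach is at most $\rho_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
(i) Suppose that $\limsup\theta_n<\infty$, so that $r=O(\ell)$. In Lemma~\ref{lem:suff} take $h=r-\sqrt r$ and $b=1/\ell$, and let $\G$ be the unit ball. Conditions (a) and (b) are immediate. For every $\delta\in(0,1)$ we have $c\ge S(\sqrt r+\delta r)\PP(\bw^\top\bZ>1-\delta)$, and the last factor is a positive constant. Thus $c=n^{-o(1)}$, which gives (c).

(ii) Take $h=0$, $b=\ell^{-2}$ and $\G=\{|\bz|\le2\ell\}$. Then $c\sim S(r)$ and $\PP(\bZ\notin\G)=n^{-2+o(1)}$, so Lemma~\ref{lem:suff} applies when $\limsup\theta_n<1$. By Lemma~\ref{lem:nec}, no non-random bandwidth serves two depths $1<\theta'<\theta''$.

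(iii) Take $h=0$, $b=n^{-1/(\nu+1)}$ and $\G=\{b|z|\le1/\ell\}$. Then $c\sim S(r)$, $\PP(Z\notin\G)=n^{-\nu/(\nu+1)+o(1)}$ and $nb=n^{\nu/(\nu+1)}$. So Lemma~\ref{lem:suff} applies when $\limsup\theta_n<\nu/(\nu+1)$.

Conversely, let $r=\ell$ and let $\bH=b^2$ be any non-random sequence. Pass to a subsequence on which $-\ell^{-1}\log b\to\gamma\in[-\infty,\infty]$. Let $Y$ be exponential with rate $\theta$, so that the depth is $\theta$. It suffices to prove inconsistency for each $\theta\ne\nu\gamma$ with $\nu/(\nu+1)<\theta<1$.

Suppose first that $\nu\gamma>\theta$. Then $\gamma>1-\theta$, and we choose $\gamma'\in(1-\theta,\gamma)$. Let $B$ be the set of $y>r$ within distance $n^{-\gamma'}$ of an observation. Since $\E|B|\le2n^{1-\gamma'}S(r-1)\to0$, the true conditional probability of $B$ is $o_p(1)$. The expected mass of $\hat f_Y$ on $(r,\infty)\setminus B$ is at most
$$
S(r-1)\PP(b|Z|>n^{-\gamma'})+\PP(b|Z|>1)=o\{S(r)\}.
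$$
On the other hand $\|\hat g\|\ge S_n(r)/2\ge S(r)/4$ with probability tending to one. The estimated conditional probability of $B$ therefore tends to one.

Suppose next that $\nu\gamma<\theta$. Then $\|\hat g\|\ge\PP(bZ>r)=n^{-\nu\gamma_++o(1)}$. Observations above $r-\sqrt r$ contribute at most $S(r-\sqrt r)=n^{-\theta+o(1)}$ to $\|\hat g\|$ in expectation, so they are negligible. The function $z^\nu\PP(Z>z)=\int_1^\infty z^{\nu+1}K(zx)\,\mathrm dx$ is increasing for $z>0$. Hence, for $y\le r-\sqrt r$,
$$
\PP(bZ>r+1-y)\big/\PP(bZ>r-y)\ge(1+r^{-1/2})^{-\nu}.
$$
So $\int_1^\infty\hat q\to1$ in probability, whereas $\int_1^\infty q=e^{-\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
(i) Suppose that $nhS(r)\to\infty$. Take $b=0$ and $\G=\{|z|\le r^{2/3}\}$ in Lemma~\ref{lem:suff}. For large $n$ we have $c\ge S(r)/3$, while $\PP(Z\notin\G)\le2\exp(-r^{4/3}/2)=o\{S(r)\}$. All three conditions follow.

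Conversely, suppose that $nhS(r)$ is bounded along a subsequence. We may assume that $nS(r)$ is either bounded or divergent along it. Let $A$ be a large constant.

If $nS(r)$ is bounded, the event $\max_iY_i\le r-A$ has probability bounded away from zero. On this event $\hat g(v)e^{Av/h^2}$ is decreasing for $v>0$. Hence $\int_1^\infty\hat q\le e^{-A/h^2}\le e^{-2\kappa}$ if $A$ is large enough, and the estimator is inconsistent.

If $nS(r)\to\infty$, then $h\to0$. Let $B$ be the set of $y\in(r,r+1)$ with no observation within distance $Ah$. The constants $C_1,C_2$ below do not depend on $A$. For large $n$,
$$
\int_r^{r+1}\PP(|Y-y|\le Ah)\,\mathrm dy\le2AhS(r-1)\le C_1A/n .
$$
Jensen's inequality gives $\E|B|\ge(1-C_1A/n)^n\ge\delta$, where $\delta=e^{-2C_1A}$. As $|B|\le1$, it follows that $\PP(|B|\ge\delta/2)\ge\delta/2$. By \eqref{eq:potter},
$$
\E\int_B\hat f_Y\le\E\{S(r-h|Z|);|Z|>A\}\le C_2S(r)e^{-A^2/4}.
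$$
Also $\|\hat g\|\ge S_n(r)/2\ge S(r)/4$ with probability tending to one. By Markov's inequality, with probability at least $\delta/4-o(1)$ we have both
$$
\int_{B-r}\hat q\le16C_2e^{-A^2/4}/\delta\qquad\text{and}\qquad\int_{B-r}q\ge\kappa e^{-\kappa}\delta/2 .
$$
For large $A$ the first bound is less than half of the second, so the estimator is inconsistent.

(ii) We may assume that $\lambda_n\to\lambda\in[0,\infty]$. Put $\Lambda_i=(r-Y_i)/h^2$, and let $\bar\Phi$ be the standard normal survival function. Then $\hat q$ is the mixture $\sum_i\omega_i\chi_{\Lambda_i}$, whose weights and component densities are
$$
\omega_i\propto\bar\Phi(h\Lambda_i),\qquad\chi_\Lambda(v)\propto\exp\{-\Lambda v-v^2/(2h^2)\},\quad v>0 .
$$
The law $\chi_\Lambda$ is stochastically decreasing in $\Lambda$. It converges in $L_1$ to $\Lambda e^{-\Lambda v}$, uniformly for $\Lambda$ in compact subsets of $(0,\infty)$. We use two facts, valid for each $\varepsilon>0$.
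\begin{enumerate}[label=(F\arabic*)]
\item With probability tending to one, no $Y_i$ exceeds $L+\varepsilon h^2$. This is because $nS(L+\varepsilon h^2)\to0$.
\item The total weight of the $Y_i$ below $-\varepsilon h^2$ is $o_p(1)$. Indeed the weights increase with $Y_i$, so this total is at most the proportion of such observations.
\end{enumerate}
If $\lambda=\infty$, then eventually $\lambda_n=(r-L)/h^2$, and (F1) shows that $\hat q$ concentrates at zero. If $\lambda=0$, then eventually $\lambda_n=r/h^2$, and (F2) shows that its mass escapes to infinity. In both cases the estimator is inconsistent.

Now let $0<\varepsilon<\lambda<\infty$, and put $y_0=r-\lambda_nh^2=\med\{0,r-\kappa h^2,L\}$. It remains to show that the observations with $|Y_i-y_0|>\varepsilon h^2$, that is with $|\Lambda_i-\lambda_n|>\varepsilon$, have total weight $o_p(1)$. This gives $\|\hat q-\lambda e^{-\lambda\,\cdot}\|\to0$ in probability, and hence both assertions.

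Since $y_0\le L$, we have $nS(y_0-h)\to\infty$. So with probability tending to one,
\begin{equation}
\label{eq:denom}
\|\hat g\|\ge S_n(y_0-h)\bar\Phi(\lambda_nh+1)\ge S(y_0)\exp\{-\lambda_n^2h^2/2-O(h)\}.
\end{equation}
Chernoff's bound $\bar\Phi(z)\le\exp(m^2/2-mz)$ holds for all real $z$ and all $m\ge0$. Taking $m=(\lambda_n\pm\varepsilon)h$, with the better sign, gives
\begin{equation}
\label{eq:chernoff}
\bar\Phi\{(r-y)/h\}\le\exp\{(\varepsilon^2-\lambda_n^2)h^2/2+\lambda_n(y-y_0)-\varepsilon|y-y_0|\}.
\end{equation}

Consider the observations above $y_0+\varepsilon h^2$. If $\lambda_n>\kappa$, then $y_0=L$ and (F1) applies. Otherwise $\lambda_n(y-y_0)\le\kappa(y-y_0)$ in this range. Similarly, consider the observations below $y_0-\varepsilon h^2$. If $\lambda_n<\kappa$, then $y_0=0$ and (F2) applies. Otherwise we again have $\lambda_n(y-y_0)\le\kappa(y-y_0)$. Summing over unit intervals and using \eqref{eq:potter} with $\eta=\varepsilon/4$, we obtain
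$$
\E\big\{e^{\kappa(Y-y_0)-\varepsilon|Y-y_0|};|Y-y_0|>\varepsilon h^2\big\}=O\big\{S(y_0)e^{-3\varepsilon^2h^2/4}\big\}.
$$
By \eqref{eq:chernoff}, any range not covered by (F1) or (F2) thus contributes $O[S(y_0)\exp\{-(\lambda_n^2/2+\varepsilon^2/4)h^2\}]$ to $\|\hat g\|$ in expectation. By Markov's inequality this is negligible compared with \eqref{eq:denom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Take the law $P_\kappa$. With probability tending to one, $\bY_i<r\bw$ for all $i$. For diagonal $\bH$, the function $\hat g$ is then non-increasing in each coordinate on $(\bzero,\infty)$. If $\|\hat g\|=0$ then $D_n=2$, so suppose otherwise. Let $B$ be the box $(3\bw,4\bw)$, and let $B'$ be its translate by $-3w_1$ in the first coordinate. Then $\int_{B'}\hat q\ge\int_B\hat q$. But $q$ vanishes on $B'$, since $|Y_1/w_1-Y_2/w_2|<1$ for the first two coordinates of $\bY$. It is positive near the centre of $B$. Hence $D_n\ge\int_Bq>0$.
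\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
Use the notation of the proof of Theorem~\ref{thm:reach}(i) with $p=2$, along a subsequence on which $\theta_n\to\theta$. By Lemma~\ref{lem:suff} it suffices to evaluate $c$. Condition (A2) and a Gaussian change of mean give
$$
c\sim C_0e^{-\kappa r}\E\big(e^{\kappa h\bw^\top\bZ};\bZ\in\G\big)=C_0e^{-\kappa r+\kappa^2h^2/2}\,\PP(\bZ+\kappa h\bw\in\G).
$$
The last probability tends to one, because $(\rho\ell)^{-1/2}\kappa h=\kappa r/(\rho\ell)\to\theta/\rho=a$. As $h^2=r^2/(\rho\ell)$, this proves the first assertion. The exponential factor raised to the power $\rho$ does not depend on $\rho$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $t_0=\log x_n$, $r=\log u\ge t_0+1$ and $h=r-t_0$. Let $K_h(y)=h^{-1}K(y/h)$ and $S_0(t)=C_0e^{-\kappa t}$. Integration by parts gives
$$
\hat g(v)=-\int S_n(t)K_h'(r+v-t)\,\mathrm dt,\qquad c\,q(v)=-\int S_0(t)K_h'(r+v-t)\,\mathrm dt,
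$$
where $c=\int S_0(t)K_h(r-t)\,\mathrm dt$.

For $t_0\le t\le t_0+1$ we have $K_h(r-t)\ge3(t-t_0)/(4h^2)$, and so $c\ge3e^{-\kappa}S_0(t_0)/(8h^2)$. Also $|K_h'(r+v-t)|$ is at most $3/(2h^2)$, and it vanishes for $v>t-t_0$. The powers of $h$ cancel, leaving
$$
\|\hat g/c-q\|\le\frac{4e^\kappa}{S_0(t_0)}\int_{t_0}^\infty(t-t_0)\,|S_n(t)-S_0(t)|\,\mathrm dt .
$$
The right side does not depend on $r$. Under (A3),
$$
\E|S_n(t)-S_0(t)|\le\{S(t)/n\}^{1/2}+|S(t)-S_0(t)|=O\big(n^{-1/2}e^{-\kappa t/2}+e^{-(\kappa+\beta)t}\big).
$$
Hence $\E\sup_r\|\hat g/c-q\|=O(n^{-1/2}e^{\kappa t_0/2}+e^{-\beta t_0})$. Condition (A3) also gives $\|q_r-q\|=O(e^{-\beta r})$, and the result follows from \eqref{eq:norm}.
\end{proof}

\end{document}
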